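# The Price of Ordinal Priorities in Healthcare Rationing with Dynamic Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A health authority can usually rank the groups waiting for a vaccine, but it can rarely attach numbers to them, or to a day of delay. We determine the worst-case cost of these missing numbers in the rationing model of Ganesh, Ghosal, Prakash and Nimbhorkar, with daily quotas and no overall quotas. In that model, serving an agent yields her priority factor, discounted by $\delta$ per day. Their greedy algorithm needs only the ranking and is within a factor $1+\delta$ of the optimum.

We allow randomized offline algorithms and measure expected utility over markets of arbitrary size. If neither the priority factors nor $\delta$ are known, no algorithm guarantees a factor below $2$, so greedy is optimal in the worst case over $\delta$. If exactly one of the two is known, the optimal factor in the worst case over $\delta$ is $e/2\approx1.359$, and it is attained in polynomial time. When $\delta$ is the known quantity, we characterize the optimal factor for every $\delta$.

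## 1 Introduction

Guidelines for rationing vaccines and hospital beds are written in terms of priority groups. They say who comes first, but not by how much. The reserve systems of Pathak et al. [12] and of Aziz and Brandl [4] accordingly take rankings as input, and allocate a fixed stock of units.

Ganesh et al. [9] study units that arrive daily, with agents who can attend only on some days. Each agent has a numerical priority factor, and the utility of serving her shrinks by a factor $\delta$ each day. For daily quotas, they compute an optimal offline allocation by minimum cost flow. They also show that an online greedy algorithm is $(1+\delta)$-competitive. To explain why the numbers need not be chosen carefully, they state that both outputs depend only on the order of the priority factors [9, Section 1.3].

However, this holds only for the greedy algorithm. Suppose one dose is available on each of two days. Agent $a_1$ can come on either day, agent $a_2$ only on the first, and their factors satisfy $\alpha_1>\alpha_2$. If $\alpha_2>(1-\delta)\alpha_1$, the optimum delays $a_1$ and serves both. If $\alpha_2<(1-\delta)\alpha_1$, it serves $a_1$ at once and leaves $a_2$ out.

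So a planner who has only the ranking loses utility even with perfect foresight. We ask how far such a planner can improve on $1+\delta$.

### 1.1 Related Work

The loss from seeing rankings in place of utilities is called *distortion* [13]. Choosing a lottery of least distortion by linear programming goes back to Boutilier et al. [6], and our algorithm follows that idea. The contribution here is to determine the worst-case value of the program. Ordinal matching has been studied with metric weights [2, 3], with ranked edges in secretary problems [11], and with random values [7]. We know of no earlier tight bounds for a known graph whose weights are products of an agent factor and a time factor.

The closest results come from online matching. Suppose $\delta$ is known and daily supplies do not bind. Feeding the agents in priority order to the vertex-weighted algorithm of Aggarwal et al. [1] gives distortion $e/(e-1)\approx1.582$. We improve this to the optimal $e/2$, and allow supplies to bind.

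Gamlath et al. [8] construct growing sequences of *edge sets* for which no fractional matching is within a factor $2-\varepsilon$ of the maximum on every member, even if the sequence is known. Bosek et al. [5] show that the optimal factor on forests is $7/4$. The subgraphs relevant to us are instead induced by sets of *vertices*. On a growing sequence of induced subgraphs, a factor of about $1.901$ is achievable even online [15], and this is optimal online [14]. Hence no such sequence can give our lower bound of $2$. We use the graph and dual weights of [8], and add a construction that simulates their edge arrivals by many incomparable induced subgraphs.

### 1.2 Our Models

We work in Model 1 of [9]. A *market* has agents, categories and days $1,\dots,D$. The agents are divided into priority classes $1,\dots,m$, with class $1$ the highest. Day $d$ has an integer supply $s_d\ge0$, and category $c$ has an integer quota $q_{cd}\ge0$ on day $d$.

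A triple $(a,c,d)$ is *feasible* if agent $a$ is eligible for $c$ and available on day $d$. A *matching* is a set of feasible triples that uses each agent at most once, each day $d$ at most $s_d$ times, and each pair $(c,d)$ at most $q_{cd}$ times.

The classes have priority factors $\alpha_1>\dots>\alpha_m>0$, and $\alpha_a$ denotes the factor of the class of agent $a$. For $\delta\in(0,1)$, the utility of a matching is
$$U(M;\alpha,\delta)=\sum_{(a,c,d)\in M}\alpha_a\delta^d,$$
and $\mathrm{OPT}(\alpha,\delta)$ is its maximum. Using $\delta^{d-1}$, as in [9], changes no ratio.

An algorithm sees the whole market, including the classes and all future availability, and outputs a random matching $M$. The models differ in what else it sees.

*Model 1a:* It knows $\delta$ but not $\alpha$.

*Model 1b:* It knows $\alpha$ but not $\delta$.

*Model 1c:* It knows neither.

Its *distortion* is the least $\gamma$ such that $\gamma\,\mathbb E\,U(M;\alpha,\delta)\ge \mathrm{OPT}(\alpha,\delta)$ for all markets and all parameter values. In Model 1a we consider each $\delta$ separately. By continuity, the guarantee extends to all $\alpha_1\ge\dots\ge\alpha_m\ge0$.

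### 1.3 Our Contributions

Call two nonnegative sequences $(h_j)_{j\ge1}$ and $(\xi_k)_{k\ge0}$ *admissible* if
$$h_j+(\delta^{-j}-\delta^k)\,\xi_k\ \ge\ \delta^k\qquad\text{for all } j\ge1,\ k\ge0, \tag{1}$$
and the sums $H=(1-\delta)\sum_j h_j$ and $\Xi=(1-\delta)\sum_k\delta^k\xi_k$ are finite. Define
$$\rho(\delta)=1+\inf\max\{H,\Xi\},$$
where the infimum is over admissible pairs.

**Theorem 1.** *For every $\delta\in(0,1)$, the optimal distortion of a randomized algorithm in Model 1a is $\rho(\delta)$. It satisfies*
$$\max\Big\{1+\delta-\delta^2,\ \frac{e\delta}{1+\delta}\Big\}\le\rho(\delta)\le\frac e2,$$
*and $\rho(\delta)\le1+\delta-\delta^2+2\delta^4$ for $\delta\le1/2$. In particular, $\rho(\delta)<1+\delta$ for all $\delta$, and $\rho(\delta)\to e/2$ as $\delta\to1$.*

For $\delta=0.95$, the value in the experiments of [9], the optimal distortion lies between $1.32$ and $1.36$. The greedy guarantee is $1.95$.

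**Theorem 2.** *The optimal distortion of a randomized algorithm in Model 1b is $e/2$.*

The algorithms in Theorems 1 and 2 run in polynomial time on rational input. Losing both pieces of information costs more than the product $(e/2)^2\approx1.847$ of the separate losses.

**Theorem 3.** *The optimal distortion of a randomized algorithm in Model 1c is $2$. It is attained by the deterministic online greedy algorithm of [9].*

Under strong discounting, the improvement in Theorem 1 requires randomization.

**Theorem 4.** *For $\delta\le(\sqrt5-1)/2$, the optimal distortion of a deterministic algorithm in Model 1a is $1+\delta$.*

*Scope of the lower bounds:* They hold regardless of running time. Those in Theorems 1–3 use unboundedly many classes and days. Those in Theorems 2 and 3 use hidden discount factors close to $1$, and long horizons in which most days have no supply.

## 2 Optimal Offline Algorithm for Model 1a

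For nonnegative, nonincreasing vectors $\alpha$ and $\beta$, define $U(M;\alpha,\beta)$ and $\mathrm{OPT}(\alpha,\beta)$ with $\beta_d$ in place of $\delta^d$. An argument $\delta$ stands for the vector $(\delta^d)_d$. Let $\mathbf 1_i$ consist of $i$ ones followed by zeros. Put $\Delta\alpha_i=\alpha_i-\alpha_{i+1}$ and $\Delta\beta_T=\beta_T-\beta_{T+1}$, where $\alpha_{m+1}=\beta_{D+1}=0$.

The *window* $(i,T)$ consists of the top $i$ classes and the first $T$ days. Let $|M|_{iT}$ count the triples of $M$ in this window, and let $\nu_{iT}=\max_M|M|_{iT}$. Then
$$U(M;\alpha,\beta)=\sum_{i,T}\Delta\alpha_i\,\Delta\beta_T\,|M|_{iT}\ \le\ \sum_{i,T}\Delta\alpha_i\,\Delta\beta_T\,\nu_{iT}=:\Phi(\alpha,\beta). \tag{2}$$
Both $U$ and $\Phi$ are bilinear in $(\alpha,\beta)$.

Our hard instances are *slot markets*. These are bipartite graphs between agents and slots, where a slot is one dose on a specified day. To view such a graph as a market, make each slot a category with quota $1$ on its day and $0$ otherwise, for which exactly its neighbours are eligible. All agents are always available, and $s_d$ is the number of slots on day $d$.

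**Lemma 1.** *In a slot market, $\mathrm{OPT}(\mathbf 1_i,\beta)=\Phi(\mathbf 1_i,\beta)$ and $\mathrm{OPT}(\alpha,\mathbf 1_T)=\Phi(\alpha,\mathbf 1_T)$.*

*Proof.* The sets of slots that can be matched into the top $i$ classes form a transversal matroid. Choosing slots greedily in order of day gives a matching with $|M|_{iT}=\nu_{iT}$ for all $T$. The second identity is symmetric. ∎

### 2.1 The algorithm

*Outline of the algorithm:* For each $i$, we secure a common fraction of the benchmark $\Phi(\mathbf 1_i,\delta)$ for the top $i$ classes. Let $P$ be the polytope of fractional matchings, with $U$ extended linearly to it. Its points are the flows in the network source → day → (category, day) → agent → sink of [9], so $P$ is integral.

**Algorithm 1.**

1. Compute every $\nu_{iT}$ by maximum flow.
2. Maximize $\kappa\le1$ over $F\in P$, subject to $U(F;\mathbf 1_i,\delta)\ge\kappa\,\Phi(\mathbf 1_i,\delta)$ for all $i$.
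3. Write $F$ as a convex combination of matchings and draw $M$ accordingly.

A rational point of an explicitly given polytope can be decomposed into vertices in polynomial time [10], so the algorithm is polynomial. By linearity and (2), for every $\alpha$,
$$\mathbb E\,U(M;\alpha,\delta)\ge\kappa\,\Phi(\alpha,\delta)\ge\kappa\,\mathrm{OPT}(\alpha,\delta).$$
To bound $\kappa$, we compare $\Phi$ with $\mathrm{OPT}$.

### 2.2 Charging scheme

Fix an admissible pair. Put $g(x)=x$ for $0<x\le1$, and
$$g(x)=\max\Big\{0,\ \sup_{k\ge0}\big(\delta^k-(x-\delta^k)\xi_k\big)\Big\}\qquad\text{for }x\ge1.$$
Both formulas give $g(1)=1$. We have $0\le g(x)\le x$, and $g$ is convex on $[1,\infty)$. By (1), $g(\delta^{-j})\le h_j$ for $j\ge1$.

**Lemma 2.** *For every $x>0$, we have $G(x):=(1-\delta)\sum_{j\in\mathbb Z}g(x\delta^{-j})\le1+H$.*

*Proof.* Since $G(x/\delta)=G(x)$, it suffices to consider $x\in[1,1/\delta]$. There
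$$G(x)=\delta x+(1-\delta)\sum_{j\ge0}g(x\delta^{-j}),$$
which is convex. So $G(x)$ is at most the common endpoint value $G(1)\le1+H$. ∎

**Lemma 3.** *In every market, $\Phi(\alpha,\delta)\le\rho(\delta)\,\mathrm{OPT}(\alpha,\delta)$ for all nonnegative, nonincreasing $\alpha$.*

*Proof.* By linear programming duality and the integrality of $P$, there are nonnegative prices $y_a,z_d,z_{cd}$ with
$$y_a+z_d+z_{cd}\ge\alpha_a\delta^d\quad\text{for every feasible }(a,c,d), \tag{3}$$
$$\sum_a y_a+\sum_d s_dz_d+\sum_{c,d}q_{cd}z_{cd}=\mathrm{OPT}(\alpha,\delta).$$
For a real $t>0$ and an integer $T\ge1$, let $\nu(t,T)$ be the largest number of agents with $\alpha_a\ge t$ who can be served by day $T$. Then
$$\Phi(\alpha,\delta)=\sum_{T=1}^\infty(1-\delta)\delta^T\int_0^\infty\nu(t,T)\,dt. \tag{4}$$

For each $(t,T)$ we mark some objects to be charged. For a day $d\le T$, put $\theta_d=t\delta^d/(1+\xi_{T-d})$.

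1. A day $d\le T$ is marked if $\theta_d\le z_d$.
2. A pair $(c,d)$ with $d\le T$ is marked if $z_d<\theta_d\le z_d+z_{cd}$.
3. An agent with $\alpha_a,y_a>0$ is marked if $\alpha_a(1-g(x)/x)\le t\le\alpha_a$, where $x=\alpha_a\delta^T/y_a$.

We claim that every feasible triple with $\alpha_a\ge t$ and $d\le T$ has a marked agent, day or pair. Suppose neither $d$ nor $(c,d)$ is marked. Then $z_d+z_{cd}<\theta_d$, so (3) gives
$$y_a>\alpha_a\delta^d-\theta_d\ge0.$$
If $x\le1$, then $g(x)=x$ and $a$ is marked. If $x>1$, put $k=T-d$ and substitute $y_a=\alpha_a\delta^T/x$ in the last display. This gives
$$t>\alpha_a\frac{(1+\xi_k)(x-\delta^k)}{x}\ge\alpha_a\frac{x-g(x)}{x},$$
so $a$ is again marked. The claim follows, and therefore
$$\nu(t,T)\le\#\{\text{marked agents}\}+\sum_{d\text{ marked}}s_d+\sum_{(c,d)\text{ marked}}q_{cd}.$$

Substitute this bound into (4). For $T=d+k$, day $d$ is marked for a set of $t$ of length $z_d(1+\xi_k)\delta^{-d}$. Its total charge is
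$$s_dz_d\,(1-\delta)\sum_{k\ge0}\delta^k(1+\xi_k)=s_dz_d(1+\Xi).$$
In the same way, the pair $(c,d)$ is charged $q_{cd}z_{cd}(1+\Xi)$.

For each $T$, an agent with $\alpha_a,y_a>0$ is marked for a set of $t$ of length $\alpha_ag(x)/x=y_a\delta^{-T}g(x)$. By Lemma 2, her total charge is
$$y_a(1-\delta)\sum_{T\ge1}g(\alpha_a\delta^T/y_a)\le y_a(1+H).$$
Thus $\Phi\le(1+\max\{H,\Xi\})\,\mathrm{OPT}$. Take the infimum over admissible pairs. ∎

### 2.3 Tight example

Write $\rho=\rho(\delta)$. We first replace the maximum in its definition by an average, and keep only finitely many constraints.

**Lemma 4.** *There is $\lambda\in[0,1]$ with the following property. Let $R\ge1$ and $\eta=\delta^{R+1}/(1-\delta)$. If nonnegative numbers $h_1,\dots,h_R$ and $\xi_0,\dots,\xi_{R-1}$ satisfy (1) for these indices, then*
$$(1-\delta)\Big(\lambda\sum_{j=1}^Rh_j+(1-\lambda)\sum_{k=0}^{R-1}\delta^k\xi_k\Big)\ge\rho-1-\eta.$$

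*Proof.* The points $(H,\Xi)$ of admissible pairs form a convex set. It is nonempty, since $h\equiv0$, $\xi\equiv\delta/(1-\delta)$ is admissible. It is disjoint from the open quadrant $(-\infty,\rho-1)^2$. A separating line gives $\lambda\in[0,1]$ with $\lambda H+(1-\lambda)\Xi\ge\rho-1$ for all admissible pairs.

Extend the given numbers by zeros, and then add $\eta$ to every $\xi_k$. This raises $\Xi$ by $\eta$. If $j>R$ or $k\ge R$, then $j+k\ge R+1$, so
$$(\delta^{-j}-\delta^k)\eta\ge\delta^{-j}(1-\delta)\eta=\delta^{R+1-j}\ge\delta^k.$$
The extended pair is therefore admissible, and the lemma follows. ∎

**Lemma 5.** *For every $\varepsilon>0$, there are a slot market and priority factors $\alpha^*$ with $\Phi(\alpha^*,\delta)\ge(\rho-\varepsilon)\,\mathrm{OPT}(\alpha^*,\delta)$ and $\mathrm{OPT}(\alpha^*,\delta)>0$.*

*Proof.* Take large integers $R,L,N,K$ with $L>2R$. There are $L$ days and $N$ classes, and $\alpha^*_r=1/r$. For each $1\le r\le N$ and $1\le\ell\le L$, create the following.

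- There are $\lfloor K\lambda\delta^{-\ell}\rfloor+1$ agents of type $a(r,\ell)$, in class $r$. Each has a private slot on day $\ell$.
- There are $\lfloor K(1-\lambda)\delta^{-\ell}\rfloor+1$ slots of type $b(r,\ell)$, on day $\ell$. Each has a private agent in class $r$.

Private slots and private agents have no other neighbours. Join all agents of type $a(r,\ell)$ to all slots of type $b(r',d)$ whenever
$$r/r'+\delta^{\ell-d}\ge1. \tag{5}$$

*The optimum.* Give price $\delta^\ell/r$ to each vertex of type $a(r,\ell)$ or $b(r,\ell)$, and price $0$ to private vertices. By (5), the prices at the ends of any edge sum to at least its utility. The matching $M_0$ of all private edges has utility equal to the sum of all prices. Hence $M_0$ is optimal, and
$$\lim_{K\to\infty}\mathrm{OPT}(\alpha^*,\delta)/K=L\sum_{r=1}^N1/r. \tag{6}$$

*The windows.* Let $G_{iT}$ be the subgraph induced by the types $a(r,\ell)$ with $r\le i$, $\ell>T$ and the types $b(r',d)$ with $r'>i$, $d\le T$. Let $\mu_{iT}$ be its matching number. This subgraph lies in the window $(i,T)$ and meets no edge of $M_0$ in that window. So $\nu_{iT}\ge|M_0|_{iT}+\mu_{iT}$. With $\beta_d=\delta^d$, (2) gives
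$$\Phi(\alpha^*,\delta)-\mathrm{OPT}(\alpha^*,\delta)\ge\sum_{i,T}\Delta\alpha^*_i\,\Delta\beta_T\,\mu_{iT}. \tag{7}$$

Suppose $R\le T\le L-R$ and $i\le(1-\delta)N$. By Kőnig's theorem, a minimum vertex cover of $G_{iT}$ has size $\mu_{iT}$. Vertices of one type have the same neighbours, so this cover contains all or none of each type.

- For $1\le j\le R$, let $r_j$ be the largest $r\le i$ such that $a(r,T+j)$ is outside the cover. Put $r_j=0$ if there is none.
- For $0\le k<R$, let $r'_k$ be the smallest $r'>i$ such that $b(r',T-k)$ is outside the cover. Put $r'_k=N+1$ if there is none.

Then
$$r_j\le(1-\delta^{j+k})\,r'_k. \tag{8}$$
This is clear if $r_j=0$, and it follows from $i\le(1-\delta)N$ if $r'_k=N+1$. Otherwise the two types are outside the cover and hence nonadjacent, so (5) fails for them.

Set $h_j=\delta^{-j}(1-r_j/i)$ and $\xi_k=r'_k/i-1$. These numbers are nonnegative, and (8) rearranges to (1). Counting the vertices in the cover,
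$$\begin{aligned}\mu_{iT}&\ge K\lambda\sum_j\delta^{-T-j}(i-r_j)+K(1-\lambda)\sum_k\delta^{k-T}(r'_k-i-1)\\&=K\delta^{-T}\Big(i\lambda\sum_jh_j+(1-\lambda)\sum_k\delta^k(i\xi_k-1)\Big).\end{aligned}$$
Here $\Delta\beta_T=(1-\delta)\delta^T$ and $\Delta\alpha^*_i=1/(i(i+1))$. Lemma 4 now gives
$$\Delta\alpha^*_i\,\Delta\beta_T\,\mu_{iT}\ge K\Big(\frac{\rho-1-\eta}{i+1}-\frac1{i(i+1)}\Big).$$

Summing over these windows, the right side of (7) is at least
$$K(L-2R+1)\big((\rho-1-\eta)\ln N-O(1)\big),$$
where the constant depends only on $\delta$ and $R$. Compare with (6), and let $K$, $N$, $L$ and $R$ tend to infinity in this order. The resulting lower bound on $\Phi/\mathrm{OPT}$ tends to $\rho$. ∎

### 2.4 Evaluating the ratio

**Lemma 6.** *The function $\rho$ satisfies the inequalities in Theorem 1.*

*Proof.* *The upper bound $e/2$.* Let $f(x)=x-e\ln x\ge0$ on $[1,e]$, and $f(x)=0$ for $x>e$. For $v\in(0,1]$, let $X=X(v)\in(1,e]$ be the unique solution of $e\ln X=vX$. For all $x\ge1$,
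$$f(x)+(x-v)(X-1)\ge v. \tag{9}$$
Indeed, the difference of the two sides is $xX-e\ln(xX)$ if $x\le e$, and $x(X-1)-e\ln X$ if $x>e$. Both are nonnegative. Define
$$h_j=\frac1{1-\delta}\int_\delta^1f(\theta\delta^{-j})\frac{d\theta}\theta,\qquad \xi_k=\frac1{1-\delta}\int_\delta^1\big(X(\theta\delta^k)-1\big)\,d\theta.$$
Put $x=\theta\delta^{-j}$ and $v=\theta\delta^k$ in (9), divide by $\theta$, and average over $\theta\in[\delta,1]$. This proves (1). Moreover, $H=\int_1^\infty f(x)\,dx/x$ and $\Xi=\int_0^1(X(v)-1)\,dv$. Both equal
$$\int_1^e\Big(1-\frac{e\ln x}x\Big)dx=\frac e2-1.$$

*The lower bound $e\delta/(1+\delta)$.* Take any admissible pair. For $x\ge1$, let
$$W(x)=(1-\delta)\sum_{k:\ \xi_k>x-1}\delta^k,$$
so that $\int_1^\infty W(x)\,dx=\Xi$. For every $j\ge1$,
$$h_j+xW(x)\ge x-\delta^{-j}(x-1). \tag{10}$$
This is immediate if $W(x)=1$. Otherwise, let $k$ be least with $\xi_k\le x-1$. Then $W(x)\ge1-\delta^k$, while (1) gives $h_j\ge x\delta^k-\delta^{-j}(x-1)$. These imply (10).

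For $x\in[1,e)$, choose $j\ge1$ with $\delta^{1-j}<e/x\le\delta^{-j}$, and integrate (10) against $dx/x$. Each $j$ is used on a set of measure at most $\ln(1/\delta)\le(1-\delta)/\delta$. Hence
$$\frac H\delta+\Xi\ge\int_1^e\Big(1-\frac{e(x-1)}{\delta x^2}\Big)dx=e-1-\frac1\delta.$$
Thus $(1+H)/\delta+(1+\Xi)\ge e$, and so $\rho\ge e\delta/(1+\delta)$.

*The remaining bounds.* The case $j=1$, $k=0$ of (1) reads $\delta h_1+(1-\delta)\xi_0\ge\delta$. So $\max\{h_1,\xi_0\}\ge\delta$, and $\rho\ge1+\delta-\delta^2$.

For $\delta\le1/2$, take $h_1=\xi_0=\delta$, $h_j=0$ for $j\ge2$, and $\xi_k=2\delta^{k+2}$ for $k\ge1$. For $j=1$, (1) holds with equality at $k=0$, and follows from $h_1\ge\delta^k$ at $k\ge1$. For $j\ge2$, it follows from $1/\delta-\delta\ge1$ at $k=0$, and from $2(1-\delta^{k+2})\ge1$ at $k\ge1$. Finally, $H\le\Xi=\delta-\delta^2+2\delta^4/(1+\delta)$.

This gives $\rho<1+\delta$ for $\delta\le1/2$. For larger $\delta$, we have $\rho\le e/2<1+\delta$. ∎

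*Proof (of Theorem 1).* For a probability vector $p$ on the classes, put $\alpha^p=\sum_ip_i\mathbf 1_i$. The minimax theorem and Lemma 3 give
$$\max_{F\in P}\min_i\Big(U(F;\mathbf 1_i,\delta)-\frac{\Phi(\mathbf 1_i,\delta)}\rho\Big)=\min_p\Big(\mathrm{OPT}(\alpha^p,\delta)-\frac{\Phi(\alpha^p,\delta)}\rho\Big)\ge0.$$
So Algorithm 1 finds $\kappa\ge1/\rho$, and its distortion is at most $\rho$.

Conversely, run an algorithm of distortion $\gamma$ on the market of Lemma 5. By Lemma 1, $\gamma\,\mathbb E\,U(M;\mathbf 1_i,\delta)\ge\Phi(\mathbf 1_i,\delta)$ for every $i$. Multiplying by $\Delta\alpha^*_i$ and summing gives
$$\gamma\,\mathrm{OPT}(\alpha^*,\delta)\ge\gamma\,\mathbb E\,U(M;\alpha^*,\delta)\ge\Phi(\alpha^*,\delta).$$
Hence $\gamma\ge\rho-\varepsilon$ for every $\varepsilon>0$. Lemma 6 supplies the estimates. ∎

## 3 Optimal Offline Algorithm for Model 1b

To *stretch* a market along integers $1\le t_1<\dots<t_D$, move day $d$ to date $t_d$ and give all other dates zero supply. The matchings do not change. Discounting the stretched market by $\delta$ gives the same $U$, $\mathrm{OPT}$ and $\Phi$ as using $\beta_d=\delta^{t_d}$ in the original market.

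**Lemma 7.** *In every market, $\Phi(\alpha,\beta)\le\frac e2\,\mathrm{OPT}(\alpha,\beta)$ for all nonnegative, nonincreasing $\alpha$ and $\beta$.*

*Proof.* For $\beta_d=\delta^{t_d}$, apply Lemmas 3 and 6 to the stretched market. Any vector with $1>\beta_1>\dots>\beta_D>0$ is a limit of such vectors: take $t_d=\lceil\log_\delta\beta_d\rceil$ and let $\delta\to1$. Both sides are continuous and homogeneous in $\beta$, so the general case follows. ∎

Stretching also shows that an algorithm that does not know $\delta$ must do well for every deadline.

**Lemma 8.** *Suppose an algorithm has distortion $\gamma$ in Model 1b. Then for every market and every $\alpha$, there is a random matching $M$ with*
$$\gamma\,\mathbb E\,U(M;\alpha,\mathbf 1_T)\ge\mathrm{OPT}(\alpha,\mathbf 1_T)\quad\text{for all }T.$$
*For an algorithm in Model 1c, one random matching satisfies this for all $\alpha$.*

*Proof.* For an integer $Q\ge2$, stretch the market along $t_d=Q^{2d}$ and run the algorithm. There are finitely many matchings, so the output distributions converge along a subsequence as $Q\to\infty$. They do not depend on $\delta$, and in Model 1c they do not depend on $\alpha$.

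Apply the guarantee with $\delta=\exp(-Q^{-2T-1})$. Then $\delta^{t_d}=\exp(-Q^{2(d-T)-1})$ tends to $1$ for $d\le T$ and to $0$ for $d>T$. The limiting distribution therefore has the required property. ∎

*Proof (of Theorem 2).* In step 2 of Algorithm 1, use the constraints $U(F;\alpha,\mathbf 1_T)\ge\kappa\,\Phi(\alpha,\mathbf 1_T)$ for all $T$. The minimax argument above, with Lemma 7 in place of Lemma 3, gives $\kappa\ge2/e$. By linearity, the distortion is at most $e/2$.

For the lower bound, fix $\delta_0\in(0,1)$ and take the market and factors $\alpha^*$ of Lemma 5 for $\delta_0$. Given an algorithm of distortion $\gamma$, Lemmas 8 and 1 provide a random matching with $\gamma\,\mathbb E\,U(M;\alpha^*,\mathbf 1_T)\ge\Phi(\alpha^*,\mathbf 1_T)$ for all $T$. Multiply by $\Delta\beta_T$, where $\beta_d=\delta_0^d$, and sum. We obtain $\gamma\,\mathrm{OPT}(\alpha^*,\delta_0)\ge\Phi(\alpha^*,\delta_0)$, so $\gamma\ge\rho(\delta_0)-\varepsilon$. Let $\varepsilon\to0$ and $\delta_0\to1$. ∎

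## 4 Optimality of the Greedy Algorithm in Model 1c

Each day, the greedy algorithm serves a feasible set of remaining agents with the largest total priority factor. Ganesh et al. prove that its utility is at least $\mathrm{OPT}(\alpha,\delta)/(1+\delta)$ [9, Theorem 2(i)].

The sets of agents that can be served together on one day form a truncated transversal matroid. A best set can thus be found by scanning the agents in priority order, without knowing $\alpha$ or $\delta$. So greedy has distortion at most $2$ in Model 1c.

### 4.1 Tight example

**Lemma 9.** *For every even $n\ge2$, there are a slot market and a list of windows such that every matching $M$ satisfies*
$$\sum|M|_{iT}\le\frac{n+2}{2n}\sum\nu_{iT},$$
*where both sums run over the list and the right side is positive.*

*Proof.* Let $\Omega$ be the set of words of length $n$ over $\{0,\dots,n\}$, ordered lexicographically. Create an agent $(r,u)$ and a slot $(r',v)$ for all $r,r'\in\{1,\dots,n\}$ and $u,v\in\Omega$.

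- Agents with the same word form a class. *Smaller* words have higher priority.
- Slots with the same word share a day. *Larger* words come earlier.

Join $(r,u)$ to $(r',v)$ if $p=n+2-r-r'$ is at least $1$ and $v$ is obtained from $u$ by lowering its $p$-th letter by one. Call $p\in\{1,\dots,n\}$ the *level* of this edge. Forgetting the words gives the graph of [8].

Write $u|_t$ for the first $t$ letters of $u$. For each word $\tau$ of length $t\in\{0,\dots,n-1\}$, take the agents with $u|_t\le\tau$ and the slots with $v|_t\ge\tau$. These are initial segments of the classes and of the days, so they form a window. Our list has one window for each $\tau$.

Consider an edge of level $p$. It lies in the window of $\tau$ exactly when $u|_t\le\tau\le v|_t$. If $t\ge p$, then $v|_t<u|_t$ and there is no such $\tau$. If $t<p$, then $v|_t=u|_t$ and there is exactly one. So the edge lies in exactly $p$ listed windows, one for each $t<p$.

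As in [8], put $w_r=\max\{0,\,n/2+1-r\}$. Every edge has $p\le w_r+w_{r'}$. Hence every matching satisfies
$$\sum|M|_{iT}\le2|\Omega|\sum_rw_r=|\Omega|\,\frac{n(n+2)}4.$$

On the other hand, the edges of level $p$ form a matching of size $(n+1-p)\frac n{n+1}|\Omega|$. Each of them lies in a window with $t=p-1$. The maximum matchings of those windows therefore have at least this total size. Summing over $p$,
$$\sum\nu_{iT}\ge\frac n{n+1}|\Omega|\sum_{p=1}^n(n+1-p)=|\Omega|\,\frac{n^2}2.$$
The two bounds prove the lemma. ∎

*Proof (of Theorem 3).* The upper bound was shown above. Suppose an algorithm has distortion $\gamma$ in Model 1c. Apply Lemma 8 to the market of Lemma 9, and let $\alpha$ tend to $\mathbf 1_i$. We obtain one random matching with $\gamma\,\mathbb E|M|_{iT}\ge\nu_{iT}$ for every window. Summing over the list gives $\gamma\ge2n/(n+2)$. Let $n\to\infty$. ∎

## 5 Deterministic Algorithms

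*Proof (of Theorem 4).* Greedy achieves $1+\delta$. For the lower bound, take the two-agent market from the introduction, which adapts the tight example of [9].

If the algorithm serves $a_1$ on the first day, then $a_2$ is not served, and the ratio tends to $1+\delta$ as $\alpha_2\to\alpha_1$. Otherwise, letting $\alpha_2\to0$ shows that the distortion is at least $1/\delta$. For $\delta\le(\sqrt5-1)/2$, we have $1/\delta\ge1+\delta$. ∎

## 6 Conclusion

We have determined the worst-case value of numerical information for randomized offline rationing with daily quotas. With only a ranking, foresight and randomization together cannot improve on the factor $2$ of the greedy algorithm. Knowing either the discount factor or the priority factors reduces the worst case to $e/2$.

The optimal deterministic distortion in Model 1a for $\delta>(\sqrt5-1)/2$ remains open, as does the exact distortion for a fixed number of priority classes. We make no incentive claim for Algorithm 1, and it would be useful to know how much of its advantage a strategyproof rule can keep.
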